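# Discovering Latent Task Structure in Polynomial Time up to the Dimension Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $T$ learning tasks that are coupled through unknown, overlapping groups, each with its own set of base kernels. We ask how many groups can be recovered from the task covariance matrices in polynomial time. The semidefinite method of Kueng and Tropp handles at most about $\sqrt{2T}$. We give an algorithm that, for every fixed $\varepsilon>0$, recovers $(1-\varepsilon)T(T+1)/2$ groups and their feature spaces with high probability.

There are three assumptions. The groups are drawn independently from a distribution in which no membership is almost determined by the others. The weights are independent and have bounded densities. The matrices are known to polynomially many bits. With one base kernel the bound is sharp: at $(1+\varepsilon)T(T+1)/2$ groups with uniform weights, every procedure fails, even on exact input.

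The main step shows that a linear system on tensors of bounded order isolates the groups from the span of their rank-one matrices. It also yields a decomposition of generic symmetric fourth-order tensors up to the same rank. We do not prove robustness to sampling noise.

## 1. Introduction

Multi-task learning benefits from knowing which tasks are related, and in which features. Evgeniou & Pontil (2004) couple all tasks through one shared weight vector. Widmer et al. (2010) allow a kernel for every subset of the tasks, at exponential cost. Jawanpuria & Nath (2012) give each subset its own combination of base kernels and search the power set with an active-set method.

Their work leaves two issues. It does not show that the selected groups are the true ones. Also, its active set contains every subset of a selected group, or every superset if the lattice is inverted. A group of half the tasks therefore takes exponential time to reach from either end.

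We study the recovery question behind that work. A weighted family of groups enters the multi-task kernel through one $T\times T$ matrix for each base kernel. Can the groups be found from these matrices in polynomial time, and how many can there be?

For one matrix this is the binary component decomposition problem. Kueng & Tropp (2021) solve it for arbitrary positive weights when the groups are Schur independent, which allows at most about $\sqrt{2T}$ groups. Luh (2026) shows that random sign vectors attain their threshold. The related factorization algorithm of Slawski et al. (2013) is exponential in the number of groups.

The entries of the matrix are also subset sums of hidden weights. Nguyen & Stern (1999) attack such sums by lattice reduction. Coron & Gini (2020) do so in heuristic polynomial time when the number of sums is quadratic in the number of weights, which here corresponds to about $T$ groups.

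Our main contribution is a polynomial-time algorithm for $(1-\varepsilon)T(T+1)/2$ random groups, with random weights and high-precision input. The groups each contain a constant fraction of the tasks and omit a constant fraction, so they lie in the middle of the lattice. A matching converse shows that this model has no first-order gap between possible and efficient recovery. Unlike Kueng & Tropp, we do not cover a single matrix with arbitrary weights.

Lattice reduction reveals the linear span of the groups' rank-one matrices. The difficulty is to find those matrices inside a span that fills almost the whole space. Linearization methods for this step are due to De Lathauwer et al. (2007), Hopkins et al. (2019), Johnston et al. (2023) and Dastidar et al. (2025). Their recovery guarantees concern generic or continuously distributed vectors and reach at most a fixed fraction of the dimension. Gesmundo et al. (2023) conjecture the behavior of all higher-order linearizations at generic points. We prove that order $O(1/\varepsilon)$ reaches a $1-\varepsilon$ fraction, even for $0/1$ vectors.

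Section 2 fixes the model. Section 3 gives the linear formulation and the main structural theorem, which is proved in the Appendix. Section 4 presents the algorithm, and Section 5 the converse.

## 2. Notations and set-up

Let $w_1,\dots,w_N\subseteq[T]$ be the groups, with indicator vectors $z_a\in\{0,1\}^T$. Let $K^1,\dots,K^n$ be the base kernels. Group $a$ has a nonempty feature set $J_a\subseteq[n]$. Its weight $\lambda_a^j$ is positive for $j\in J_a$ and zero otherwise. Put

$$\Sigma^j=\sum_{a=1}^N\lambda_a^j\,z_az_a^\top,\qquad D=\frac{T(T+1)}2. \tag{1}$$

The corresponding conic combination of the group kernels of Jawanpuria & Nath (2012), evaluated at input $x$ of task $s$ and input $x'$ of task $t$, is

$$\sum_j\big(\mu^{-1}\Sigma^j+\operatorname{diag}\Sigma^j\big)_{st}\,K^j(x,x').$$

When their parameter $\mu$ is known, the matrix in parentheses determines $\Sigma^j$. We call $\Sigma^1,\dots,\Sigma^n$ the task covariance matrices and take them as the input.

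We make the following assumption on the groups, with $\rho\in(0,1/2]$ fixed.

**(G)** The $z_a$ are i.i.d. Each coordinate of $z_a$, given all its other coordinates, equals 1 with probability in $[\rho,1-\rho]$.

The distribution need not be known. Uniformly random subsets satisfy (G). So do subsets drawn from an arbitrary distribution and then perturbed by flipping each membership independently with probability $\rho$.

The same bounds hold given any subset of the other coordinates. Hence any $r$ coordinates take prescribed values with probability at most $(1-\rho)^r$, even given the rest.

For the weights, either of the following assumptions suffices.

**(W)** Given the groups and feature sets, the nonzero weights are independent, lie in $(0,1]$, and have densities at most $\varphi$. The entries of each $\Sigma^j$ are supplied as multiples of $2^{-b}$ with arbitrary error at most $2^{-b}$. Here $b\ge CT^4\log T+\log_2(n\varphi)$ for an absolute constant $C$.

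**(W′)** The weights are arbitrary rationals, the $N\times n$ matrix $(\lambda_a^j)$ has rank $N$, and the $\Sigma^j$ are supplied exactly.

Assumption (W) allows a single base kernel. It covers adversarial weights after an exponentially small random perturbation. Assumption (W′) uses many base kernels in place of random weights.

Throughout, $T\to\infty$ with $\rho$ and $\varepsilon$ fixed, and "with high probability" means with probability $1-o(1)$. Linear algebra is over $\mathbb Q$ unless stated otherwise.

## 3. A Linear Formulation

Suppose for now that we know $V=\operatorname{span}\{z_az_a^\top\}$. We replace the search over $2^T$ groups by the following problem, for an order $d\ge3$:

$$\text{find all symmetric tensors } L \text{ of order } d \text{ whose } T\times T \text{ slices all lie in } V. \tag{2}$$

This is a linear system of size $T^{O(d)}$. Every $z_a^{\otimes d}$ solves it, and the question is whether these tensors span all the solutions.

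For a finite set $Y$ of vectors, let $V_d(Y)=\operatorname{span}\{z^{\otimes d}:z\in Y\}$. Let $P_d(Y)$ be the solution space of (2) with $V=V_2(Y)$. We call $Y$ *independent* if the matrices $zz^\top$, $z\in Y$, are linearly independent. We call a tensor in $P_d(Y)\setminus V_d(Y)$ *spurious*.

**Theorem 1.** *Fix $\rho\in(0,1/2]$ and $\varepsilon\in(0,1)$. There is an order $d=O(\varepsilon^{-1}\rho^{-2}\log(1/\rho))$ with the following property. If (G) holds and $N\le(1-\varepsilon)D$, then with high probability $z_1,\dots,z_N$ are distinct, they form an independent set $Y$, and $P_d(Y)=V_d(Y)$.*

The order must grow as $\varepsilon$ decreases. System (2) has $\binom{T+d-1}{d}$ unknowns and at most $(D-N)\binom{T+d-3}{d-2}$ independent equations. At $N=\lfloor(1-\varepsilon)D\rfloor$, the conclusion thus forces $d(d-1)\ge2/\varepsilon$. No single order reaches the dimension limit.

To see why a bounded order suffices, consider the quadratic forms that equal 1 at one group and 0 at the others. We show that a spurious tensor survives contraction with a product of $k$ such forms for at least a fraction $\gamma^k$ of the choices, where $\gamma>0$ is a constant. We then add about $\varepsilon D$ fictitious groups. By exchangeability, spurious tensors would make roughly $(\gamma\varepsilon T^2)^k/k!$ of the products linearly independent. But the space of forms of degree $2k$ has dimension only about $T^{2k}/(2k)!$. For large $k$ this is a contradiction.

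Theorem 1 has a consequence outside multi-task learning.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, let $T$ be large, and let $N\le(1-\varepsilon)D$. For all $(z_1,\dots,z_N)\in(\mathbb R^T)^N$ outside a proper algebraic subset, the $z_a$ can be recovered up to scale from $\operatorname{span}\{z_az_a^\top\}$. This takes $T^{O(1/\varepsilon)}$ arithmetic operations and one eigendecomposition. The same holds given any tensor $\sum_a\lambda_az_a^{\otimes4}$ with all $\lambda_a\ne0$.*

*Proof.* Write each slice in (2) as $\sum_ac_az_az_a^\top$ with unknown coefficients. On independent sets, $\dim P_d$ is then the nullity of a matrix whose entries are polynomials in the $z_a$. Independence together with $\dim P_d\le N$ is therefore a Zariski-open condition. By Theorem 1 with $\rho=1/2$, it holds somewhere for some $d=O(1/\varepsilon)$.

Choose random $u,u'\in\mathbb R^T$. Contraction with $u^{\otimes(d-2)}$ is an isomorphism $\Phi:P_d\to V$. Let $\Phi'$ be contraction with $u'\otimes u^{\otimes(d-3)}$. The eigenvectors of $\Phi'\Phi^{-1}$ are the $z_az_a^\top$, and its eigenvalues $\langle u',z_a\rangle/\langle u,z_a\rangle$ are almost surely distinct. For the last claim, the square flattening of the tensor has range $V$. ∎

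## 4. Recovery Algorithm

To use the formulation we need (i) a way to compute $V$ from the input, and (ii) a way to read the groups off the solutions of (2).

We begin with the first. Under (W′), $V$ is the span of the $\Sigma^j$. Under (W), we use the orthogonal lattice idea of Nguyen & Stern (1999), with a union bound in the manner of Frieze (1986). Zadik et al. (2022) use lattice reduction similarly for noiseless clustering.

**Lemma 1.** *Under (W), for any groups, the spaces $V^j=\operatorname{span}\{z_az_a^\top:j\in J_a\}$ can all be computed in polynomial time, with high probability.*

*Proof.* We use the following fact (Lenstra et al., 1982). Given a basis of an integer lattice of rank $D$, the LLL algorithm finds another basis in polynomial time. If the lattice has $r$ independent vectors of norm at most $H$, then the first $r$ vectors of the new basis have norm at most $2^{(D-1)/2}H$.

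Fix $j$, and identify symmetric matrices with their $D$ upper-triangular entries. The input gives $\hat\sigma\in\mathbb Z^D$ with $\|\hat\sigma-2^b\Sigma^j\|_\infty\le1$. Apply LLL to the lattice

$$\{(y,\langle y,\hat\sigma\rangle):y\in\mathbb Z^D\}.$$

Let $r=\dim(V^j)^\perp$. By Cramer's rule and Hadamard's inequality, $(V^j)^\perp$ has a basis of integer vectors of norm at most $D^{(D+1)/2}$. Each such vector $y$ satisfies $|\langle y,\hat\sigma\rangle|\le\sqrt D\|y\|$. So the first $r$ reduced vectors have norm at most $R=(2D)^D$.

Conversely, a lattice vector of norm at most $R$ has $\|y\|\le R$ and $|\langle y,\Sigma^j\rangle|\le2DR\,2^{-b}$. If $y\notin(V^j)^\perp$, then $\langle y,\Sigma^j\rangle$ is a nontrivial integer combination of the weights, so its density is at most $\varphi$. The probability that such a vector exists for some $j$ is at most

$$n(3R)^D\cdot4\varphi DR\,2^{-b}=o(1).$$

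Outside this event, the $y$-parts of the reduced vectors of norm at most $R$ span exactly $(V^j)^\perp$. ∎

For the second requirement, suppose that $Y$ is independent and $P_d(Y)=V_d(Y)$. Let $\Phi_0:P_d(Y)\to V$ be contraction with $\mathbf 1^{\otimes(d-2)}$. Let $\Phi_t$ be contraction with $e_t\otimes\mathbf 1^{\otimes(d-3)}$.

Since $\Phi_0z_a^{\otimes d}=|w_a|^{d-2}z_az_a^\top$, the map $\Phi_0$ is an isomorphism. The operators $M_t=\Phi_t\Phi_0^{-1}$ satisfy

$$M_t\,(z_az_a^\top)=\frac{z_{at}}{|w_a|}\,z_az_a^\top. \tag{3}$$

Thus the kernel of $M_t$ is spanned by the groups that omit task $t$, and its image by the groups that contain it.

**Algorithm 1.**

*Input:* $\Sigma^1,\dots,\Sigma^n$ and the order $d$. *Output:* the groups and their feature sets.

1. Compute $V$. Under (W) it is $\sum_jV^j$, and under (W′) it is $\operatorname{span}\{\Sigma^j\}$.
2. Solve (2) and form $M_1,\dots,M_T$.
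3. Start with the list $\{V\}$. For $t=1,\dots,T$, replace each listed space by the kernel and the image of $M_t$ restricted to it. Discard zero spaces.
4. For each remaining space, output the set of $t$ at which the image was taken.
5. Under (W), output $J_a=\{j:z_az_a^\top\in V^j\}$. Under (W′), solve (1) for the weights and output their supports.

**Theorem 2.** *Assume (W) or (W′). With high probability, Algorithm 1 returns exactly the groups and their feature sets in each of the following cases:*

*(a) (G) holds, $N\le(1-\varepsilon)D$, and $d$ is as in Theorem 1;*

*(b) $z_1,\dots,z_N$ are any linearly independent $0/1$ vectors, and $d=3$.*

*The algorithm is deterministic and does not need to know $N$. Its running time is $T^{O(d)}$ times a polynomial in the input length.*

*Proof.* In both cases $Y$ is independent and $P_d(Y)=V_d(Y)$. In case (a) this holds with high probability by Theorem 1. In case (b) it follows from Lemma 2(a) of the Appendix, whose hypothesis is immediate for linearly independent vectors.

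Step 1 is correct by Lemma 1 or by the rank assumption. By (3), after round $t$ of step 3 each listed space is spanned by the groups with one particular pattern on tasks $1,\dots,t$. Step 4 therefore outputs the groups. Step 5 is correct by independence.

The list never contains more than $N$ spaces. Each is spanned by $0/1$ matrices, so its reduced echelon basis has polynomial bit length. Apart from LLL, all the work is rational linear algebra of size $T^{O(d)}$. ∎

## 5. Limits of Recovery

We now show that, for one base kernel, the number of groups in Theorem 2(a) is optimal to first order and high precision is unavoidable.

**Theorem 3.** *Assume (G), let $n=1$ and $N\le T^3$, and let the weights be independent and uniform on $(0,1]$. Consider any procedure that knows $N$ and outputs a list of at most $N$ groups.*

*(a) Suppose that $N\ge(1+\varepsilon)D$ and that $\Sigma^1$ is given exactly. With high probability the list contains only $O(\rho^{-1}T\log T)$ of the true groups.*

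*(b) Suppose that the input is $\Sigma^1$ rounded to multiples of $2^{-b}$. If the list contains all the true groups with probability at least $1/2$, then $b\ge\rho N/T-O(\log T)$.*

*Proof.* We may fix the internal randomness of the procedure. A fixed list contains at least $i$ of $w_1,\dots,w_N$ with probability at most

$$\pi_i=\big(N^2(1-\rho)^T\big)^i.$$

(a) We first check that the $z_az_a^\top$ span all symmetric matrices with high probability. Put $\delta=\varepsilon\rho^2/2$. By Lemma 3 of the Appendix, the first $\lfloor(1-\delta)D\rfloor$ of them are independent with high probability. By the same lemma, each later one enlarges a proper span with conditional probability at least $\rho^2$. There are at least $\varepsilon D$ later ones, so a Chernoff bound gives the claim.

Fix groups that span. Choose $D$ of them that form a basis, and condition on the weights of the others. The basis has a nonzero integer determinant, so $\Sigma^1$ has density at most 1. Averaging over the other weights, the density of $\Sigma^1$ given the groups is at most 1, and it is supported in $[0,N]^D$.

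Now integrate over the input. The probability that the groups span and the list contains at least $i$ of them is at most $N^D\pi_i$. This is $o(1)$ when $i$ is a sufficiently large multiple of $\rho^{-1}T\log T$.

(b) There are at most $(2^bN+1)^D$ inputs, so $(2^bN+1)^D\pi_N\ge1/2$. Taking logarithms gives the bound. ∎

In particular, recovering order $T^2$ groups from one matrix requires $\Omega(T)$ bits per entry.

## 6. Conclusions

Under (G) and (W), up to $(1-\varepsilon)T(T+1)/2$ overlapping groups and their feature spaces can be discovered in polynomial time. With one base kernel, the constant cannot be improved.

The result describes the limits of computation and is not yet a practical method, since the exponent and the precision are both large. It remains open whether order $O(\varepsilon^{-1/2})$ suffices in (2). It also remains open whether the method tolerates inverse-polynomial noise when there are many base kernels.

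## Appendix: Proof of Theorem 1

### A.1. Contractions

Let $S_d$ be the space of homogeneous polynomials of degree $d$ in $x_1,\dots,x_T$. We regard a symmetric tensor $L$ of order $d$ as the functional on $S_d$ given by $L(x_{t_1}\cdots x_{t_d})=L_{t_1\dots t_d}$. For $p\in S_i$, define the contraction $p\cdot L$ by $(p\cdot L)(f)=L(pf)$. Contractions commute, and $p\cdot z^{\otimes d}=p(z)z^{\otimes(d-i)}$.

Let $\mathcal I(Y)$ be the space of quadratic forms that vanish on $Y$. Then

$$P_d(Y)=\{L:\ q\cdot L=0\ \text{ for all } q\in\mathcal I(Y)\}.$$

In particular, contraction maps $P_d(Y)$ into $P_{d-i}(Y)$ when $d-i\ge2$.

If $Y$ is independent, each $z\in Y$ has a *Lagrange form* $q_z\in S_2$, equal to 1 at $z$ and 0 on the rest of $Y$. We use three consequences.

- The tensors $z^{\otimes d}$, $z\in Y$, are linearly independent for every $d\ge2$.
- For $L\in P_d(Y)$, the tensor $q_z\cdot L$ does not depend on the choice of $q_z$.
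- For $B\subseteq Y$, we have $\mathcal I(B)=\mathcal I(Y)+\operatorname{span}\{q_y:y\in Y\setminus B\}$.

We write $z\wedge u$ for the array $(z_su_t-z_tu_s)_{s<t}$.

**Lemma 2.** *Let $Y$ be independent.*

*(a) Suppose that $\sum_{z\in Y}z\otimes(z\wedge u_z)=0$ implies $z\wedge u_z=0$ for all $z\in Y$. Then $P_d(Y)=V_d(Y)$ for every $d\ge2$.*

*(b) A tensor that is spurious for a subset $B\subseteq Y$ is spurious for $Y$.*

*Proof.* (a) We use induction on $d$. The case $d=2$ is trivial. Let $d\ge3$ and $L\in P_d(Y)$. By induction, $x_t\cdot L=\sum_zu_{z,t}z^{\otimes(d-1)}$ for some vectors $u_z$. Since contractions commute,

$$\sum_zz^{\otimes(d-2)}\otimes(z\wedge u_z)=0.$$

It follows that every $z\wedge u_z$ vanishes, by hypothesis if $d=3$ and by independence if $d\ge4$. Hence $u_z=c_zz$. Every $x_t$ then annihilates $L-\sum_zc_zz^{\otimes d}$, so this tensor is zero.

(b) Let $L\in P_d(B)\subseteq P_d(Y)$, and suppose that $L=\sum_{z\in Y}c_zz^{\otimes d}$. For $y\notin B$ we have $0=q_y\cdot L=c_yy^{\otimes(d-2)}$. Thus $L\in V_d(B)$. ∎

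### A.2. Random groups are regular

The next lemma is a simple variant of the independence bounds of Abbe et al. (2015) and Baldi & Vershynin (2019).

**Lemma 3.** *Let $z$ be distributed as in (G). Let $E$ be a fixed space of symmetric matrices of codimension $c$. Then $\Pr(zz^\top\in E)\le(1-\rho^2)^{\lceil c/(2T)\rceil}$.*

*Proof.* Take the quadratic forms that define $E$ and replace each $x_t^2$ by $x_t$. This gives a $c$-dimensional space of multilinear polynomials, all of which vanish at $z$ if $zz^\top\in E$.

Choose a basis with distinct leading monomials in the lexicographic order $x_1>\dots>x_T$. Each variable occurs in at most $T$ of these monomials. We can therefore greedily select $\lceil c/(2T)\rceil$ basis elements whose leading monomials share no variable.

A selected polynomial with leading monomial $x_sx_t$, $s<t$, has the form

$$x_s\big(\alpha x_t+f(x_{t+1},\dots,x_T)\big)+f'(x_{s+1},\dots,x_T),\qquad\alpha\ne0.$$

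Generate $z_T,\dots,z_1$ in this order from independent uniform variables $\xi_T,\dots,\xi_1\in[0,1]$. When $z_t$ is generated, one of its values makes the bracket nonzero. If the bracket is nonzero, then one value of $z_s$ makes the polynomial nonzero.

These values depend only on coordinates already generated, and each has conditional probability at least $\rho$. We can arrange that each is taken whenever the corresponding $\xi$ is at most $\rho$. A leading monomial $x_s$ needs only the second of these steps.

Each selected polynomial is thus nonzero on an event of probability at least $\rho^2$. These events involve disjoint sets of the $\xi$'s, so they are independent. ∎

The following lemma handles all small subfamilies at once.

**Lemma 4.** *There is $\gamma=\Omega(\rho^2/\log(1/\rho))$ such that the following holds with high probability for $M\le D$ vectors satisfying (G). Whenever $|B|\le\gamma T^2$ and $\sum_{a\in B}z_a\otimes(z_a\wedge u_a)=0$, every $z_a\wedge u_a$ with $a\in B$ vanishes.*

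*Proof.* Put $h=2\lfloor\rho T/60\rfloor$. Choose $\gamma\in(0,1)$ of the stated order so that, for large $T$,

$$\gamma T^2\le h^2,\qquad\sum_{i\le\gamma T^2}\binom Di\le2^{h^2}.$$

All pairs of tasks can be covered by $O(\rho^{-2})$ sets $Q$ of size $h$. It therefore suffices to fix one such $Q$ and show that every $z_a\wedge u_a$ vanishes on the pairs in $Q$.

Let $y_a$ and $y'_a$ be the restrictions of $z_a$ to $Q$ and to its complement. Let $\tau_a=y_a\wedge(u_a|_Q)$ for $a\in B$, and $\tau_a=0$ otherwise. The hypothesis gives

$$\sum_ay_a'\otimes\tau_a=0. \tag{4}$$

*Reduction modulo 2.* Suppose that some $\tau_a$ is nonzero. Rescale the tuple so that all its entries are integers and not all are even. If $y_a$ has a 1 in position $s$, write $\tau_a=y_a\wedge u$ with $u_s=0$. The other entries of $u$ are then entries of $\tau_a$ up to sign, so $u$ is integral. If $y_a=0$, then $\tau_a=0$.

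Reduction modulo 2 thus gives a nonzero solution of (4) over $\mathbb F_2$. It has $\tau_a\in y_a\wedge\mathbb F_2^h$ and at most $\gamma T^2$ nonzero terms. We rule out such solutions by a union bound, working over $\mathbb F_2$ from here on.

*The $y_a$ are spread out.* With high probability, for every $1\le i\le h$, any $i$ of the $y_a$ span a space of dimension greater than $i/2$. Otherwise at least $i/2$ of them lie in the span of their predecessors, and that span has dimension at most $h/2$. Membership in such a span determines at least $h/2$ coordinates from the others. The failure probability is therefore at most

$$\sum_{i\ge1}(2M)^i(1-\rho)^{hi/4}=o(1).$$

Condition on $y_1,\dots,y_M$ with this property.

*Intersections are small.* Let $U\subseteq\bigwedge^2\mathbb F_2^h$ have dimension $r$. List the dimensions of the spaces $U\cap(y_a\wedge\mathbb F_2^h)$ as $j_1\ge j_2\ge\cdots$. We claim that

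$$j_i\le\frac{4r}{\min(i,h)}. \tag{5}$$

This is a form of the subspace design property of Guruswami & Xing (2013).

It suffices to treat $i\le h$. Among the $i$ vectors $y_a$ with the largest intersections, choose $p\ge i/2$ independent ones $f_1,\dots,f_p$. Extend them to a basis of $\mathbb F_2^h$, and order the induced basis $\{f_s\wedge f_t\}$ arbitrarily.

The nonzero elements of $U$ have exactly $r$ distinct leading terms. For each $s\le p$, at least $j_i$ of these terms involve $f_s$. Each term involves two basis vectors, so $r\ge pj_i/2$. This proves (5).

*Counting.* We count the admissible tuples $(\tau_a)$ whose span $U$ has dimension $r\ge1$.

- There are at most $(M2^h)^r\le2^{2hr}$ choices of $U$.
- There are at most $2^{4hr}$ choices of the support. If $r<h/4$, then (5) leaves only $4r$ possible indices. Otherwise the number of supports is at most $2^{h^2}\le2^{4hr}$.
- By (5), the intersection dimensions over the support sum to at most $4rh+4r\gamma T^2/h\le8hr$. So there are at most $2^{8hr}$ choices of values.

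In total there are at most $2^{14hr}\le2^{\rho Tr/2}$ tuples.

For a fixed tuple, (4) determines $r$ of the vectors $y'_a$ from the others. Each has at least $T/2$ coordinates, so (4) holds with conditional probability at most $e^{-\rho Tr/2}$. Finally, $\sum_{r\ge1}(2/e)^{\rho Tr/2}=o(1)$. ∎

Fix this $\gamma$. Call a family $Y$ *regular* if it satisfies the following conditions.

- **(R1)** Its members are distinct and form an independent set.
- **(R2)** $P_d(B)=V_d(B)$ for all $d\ge2$ and all $B\subseteq Y$ with $|B|\le\gamma T^2$.
- **(R3)** If $z\in Y$ and $zu^\top+uz^\top\in V_2(Y)$, then $u$ is a multiple of $z$.

Subfamilies of a regular family are regular.

**Lemma 5.** *Under (G), a family of $M\le(1-\varepsilon/3)D$ vectors is regular with high probability.*

*Proof.* With high probability no $z_a$ is zero. Fix $a$ and condition on $z_a$. The space $E_a=\{z_au^\top+uz_a^\top:u\in\mathbb Q^T\}$ has dimension at most $T$ and contains $z_az_a^\top$.

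Add the other matrices $z_{a'}z_{a'}^\top$ to $E_a$ one at a time. The codimension stays at least $\varepsilon D/3-T$. By Lemma 3, each addition enlarges the space except with probability $e^{-\Omega(T)}$.

By a union bound, for every $a$ the other matrices are linearly independent modulo $E_a$. This gives (R1) and (R3). Lemmas 4 and 2(a) give (R2). ∎

### A.3. A spurious tensor survives many contractions

**Lemma 6.** *Let $Y$ be regular, let $d\ge6$, and let $L\in P_d(Y)$ be spurious. Then $q_z\cdot L$ is spurious for more than $\gamma T^2$ points $z\in Y$.*

*Proof.* Let $B$ be the set of these points, and suppose that $|B|\le\gamma T^2$. For $y\in Y\setminus B$, write

$$q_y\cdot L=\sum_{z\in Y}c_{yz}\,z^{\otimes(d-2)}.$$

Subtracting $\sum_{y\notin B}c_{yy}y^{\otimes d}$ from $L$ keeps $L$ spurious and does not change $B$. So we may assume that $c_{yy}=0$. We show that all the other coefficients vanish as well.

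First let $y,z\notin B$ be distinct. Computing $q_yq_z\cdot L$ in the two possible orders gives

$$c_{yz}z^{\otimes(d-4)}=c_{zy}y^{\otimes(d-4)}.$$

By independence, both coefficients are zero.

Next let $z\in B$. Put $L'=q_z\cdot L$, so that $q_y\cdot L'=c_{yz}z^{\otimes(d-4)}$ for $y\notin B$. Let $\ell$ be a linear form with $\ell(z)=0$. Then $\ell\cdot L'$ is annihilated by $\mathcal I(Y)$ and by every $q_y$ with $y\notin B$. It therefore lies in $P_{d-3}(B)$, which equals $V_{d-3}(B)$ by (R2). Hence $\ell q_z\cdot L'$ is a multiple of $z^{\otimes(d-5)}$.

Choose a linear form $\ell_0$ with $\ell_0(z)=1$, and set

$$X=\ell_0^{\,d-6}q_z\cdot L'\in V_2(Y).$$

By the previous paragraph, $X(\ell\ell')=0$ whenever the linear forms $\ell$ and $\ell'$ both vanish at $z$. A symmetric matrix with this property has the form $zu^\top+uz^\top$. By (R3), $X$ is a multiple of $zz^\top$. Thus $c_{yz}=X(q_y)=0$ for every $y\notin B$.

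We have shown that $q_y\cdot L=0$ for all $y\notin B$. So $L\in P_d(B)=V_d(B)$, which contradicts the assumption that $L$ is spurious. ∎

Now set

$$k=\Big\lceil\frac{24}{\varepsilon\gamma}\Big\rceil,\qquad d=2k+4.$$

For each regular set $Y$ that has a spurious tensor of order $d$, fix one such tensor $L_Y$. The choice depends only on the unordered set $Y$. Call a $k$-subset $I\subseteq Y$ *live in $Y$* if $\big(\prod_{z\in I}q_z\big)\cdot L_Y\ne0$.

Apply Lemma 6 $k$ times, choosing a new point each time. This gives at least $(\gamma T^2-k)^k$ ordered live tuples. Since $|Y|\le D$, for large $T$,

$$\text{at least a fraction }\gamma^k\text{ of the }k\text{-subsets of }Y\text{ are live.} \tag{6}$$

### A.4. Fictitious groups

The last step is a dimension count for products. Rao & Vardy (2016) use a count of this kind, with two factors, to bound the redundancy of codes.

Put $g=\lfloor\varepsilon D/3\rfloor$, and extend the sample to $N+2g\le(1-\varepsilon/3)D$ i.i.d. vectors. Let $A$ index the $N$ true groups. Let $G$ and $H$ index two further batches of $g$ vectors each. Write $z_S$ for the family indexed by $S$.

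By Lemma 5, the whole family is regular with high probability. It remains to show that the event

$$\mathcal F=\{z_A\text{ has a spurious tensor of order }d\}$$

has probability $o(1)$.

For a $k$-subset $I\subseteq H$, put $Y_I=z_{A\cup G\cup I}$. Let $\mathcal E_I$ be the event that $Y_I$ is regular, that it has a spurious tensor of order $d$, and that $z_I$ is live in it. By symmetry, $\Pr(\mathcal F\cap\mathcal E_I)$ does not depend on $I$. We bound this probability from both sides.

*Upper bound.* Suppose that the whole family is regular, and take Lagrange forms $q_a$ for the whole family. Put $q_I=\prod_{a\in I}q_a\in S_{2k}$.

On $\mathcal E_I$ we have $q_I\cdot L_{Y_I}\ne0$. Any other $k$-subset $I'\subseteq H$ contains some $a\notin I$. For this $a$ we have $q_a\in\mathcal I(Y_I)$, and hence $q_{I'}\cdot L_{Y_I}=0$.

The polynomials $q_I$ for which $\mathcal E_I$ occurs are therefore linearly independent in $S_{2k}$. So the fraction of such $I$ is at most

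$$\frac{\binom{T+2k-1}{2k}}{\binom gk}=(1+o(1))\Big(\frac6\varepsilon\Big)^k\frac{k!}{(2k)!}\le(1+o(1))\Big(\frac6{\varepsilon k}\Big)^k\le\frac{\gamma^k}4$$

for large $T$. Averaging over $I$ gives

$$\Pr(\mathcal F\cap\mathcal E_I)\le\frac{\gamma^k}4\Pr(\mathcal F)+o(1). \tag{7}$$

*Lower bound.* Fix $I$ and condition on the unordered family $Y_I$. Suppose that it is regular and has a spurious tensor of order $d$. Its live sets are then fixed. By exchangeability, $z_{G\cup I}$ is a uniformly random subset of $Y_I$ of size $g+k$.

Let $\theta$ be the fraction of the $k$-subsets of $z_{G\cup I}$ that are live in $Y_I$. By (6), $\mathbb E\theta\ge\gamma^k$.

Two independently chosen $k$-subsets of $z_{G\cup I}$ are disjoint with probability $1-O(k^2/g)$. Given that they are disjoint, they form a uniformly random disjoint pair in $Y_I$. Their joint law is thus within total variation distance $O(k^2/g)$ of two independent uniform $k$-subsets of $Y_I$. Hence $\operatorname{Var}\theta=O(k^2/g)$. By Chebyshev's inequality, $\theta\ge\gamma^k/2$ except with conditional probability $o(1)$, uniformly in $Y_I$.

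If $\mathcal F$ occurs and $Y_I$ is regular, then $Y_I$ has a spurious tensor by Lemma 2(b). So with probability at least $\Pr(\mathcal F)-o(1)$, the event $\mathcal F$ occurs, $Y_I$ is regular, and $\theta\ge\gamma^k/2$.

This joint event is determined by the two unordered families $z_A$ and $z_{G\cup I}$. Given them, $z_I$ is a uniform $k$-subset of $z_{G\cup I}$, so it is live with probability $\theta$. Therefore

$$\Pr(\mathcal F\cap\mathcal E_I)\ge\frac{\gamma^k}2\big(\Pr(\mathcal F)-o(1)\big). \tag{8}$$

Since $\gamma$ and $k$ are constants, (7) and (8) imply that $\Pr(\mathcal F)=o(1)$. This proves Theorem 1. ∎
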